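\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CT}{C_{\mathrm T}}
\newcommand{\CDis}{C_{\mathrm D}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Latent Gaussian count time series:\\
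Tensorization of Poincar\'e, transport and bounded differences
inequalities under Gaussian copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $X$ be obtained from a Gaussian vector with correlation matrix $\Sigma$ by quantile
transformations of its coordinates, as in latent Gaussian models for count time series. We show
that several classical inequalities for independent variables hold for $X$ at the price of the
factor $\|\Sigma\|$. The matrix may be singular, and the transformations need not be Lipschitz
or bounded. Whenever the marginals satisfy a Poincar\'e or a quadratic transport inequality, so
does $X$, and Gaussian marginals are exactly the worst case. For binary marginals, McDiarmid's
inequality holds with its variance proxy multiplied by $\|\Sigma\|$. This factor is optimal and
replaces the condition number in recent results. The inequality extends to all count marginals
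with finite variance, with a further factor depending on the variances. Consequently, a
stationary latent Gaussian count series with nondegenerate marginals of finite variance
satisfies a bounded differences inequality uniformly in the sample size if and only if the
latent series has a bounded spectral density. The proofs rest on a chain rule for relative
entropy along non-orthogonal directions and on its quadratic analogue. In contrast, Talagrand's
convex concentration inequality fails already for $\|\Sigma\|\le 3$. As an application, we bound
high-dimensional sample autocovariances for counts with exponential tails and a bounded latent
spectral density.
\end{abstract}

\section{Introduction}

\textit{The model:} A latent Gaussian count series is built from a centered stationary
$d$-dimensional Gaussian series $\{Z_t\}$ with unit variances by setting
\begin{equation}\label{eq:series}
X_{i,t}=F_i^{-1}(\Phi(Z_{i,t})),\qquad i=1,\dots,d,\quad t\in\mathbb Z .
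\end{equation}
Here $\Phi$ is the standard normal distribution function and $F_i^{-1}$ is the left-continuous
quantile function of a distribution on $\NN_0=\{0,1,\dots\}$; see \citet{Jia} and \citet{DLP}.
A sample of length $T$ is a vector with $n=dT$ coordinates, and most of our results use nothing
more. We therefore consider
\begin{equation}\label{eq:model}
X=(G_1(Z_1),\dots,G_n(Z_n))',\qquad G_i=F_i^{-1}\circ\Phi,\qquad Z\sim\mathcal N(0,\Sigma),
\end{equation}
where $\Sigma$ is any correlation matrix, possibly singular, and $F_1,\dots,F_n$ are any
distribution functions on $\RR$. This is the general random vector with a Gaussian copula. It
covers nonstationary series, marginals driven by deterministic covariates, and spatial data.

The appeal of the model is that the marginals and the dependence are specified separately. We
ask whether its concentration properties separate in the same way. If $\Sigma=I_n$,
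inequalities for the marginals yield inequalities for $X$ by tensorization. If the $G_i$ are
Lipschitz, Gaussian concentration applies, and the dependence costs the factor $\|\Sigma\|$.
For dependent counts neither argument is available, since the $G_i$ are step functions.

\textit{Literature review:} \citet{DLP} reduce the estimation of the latent autocovariances in
\eqref{eq:series} to concentration bounds for the observed counts. They verify these bounds for
bounded marginals and a latent vector autoregression (VAR), using a Hoeffding inequality for
Markov chains. They point to the shortage of concentration results for non-Lipschitz functions
of Gaussian series, and leave open unbounded marginals, latent factor models, and nonstationary
and spatial data (their Sections 4.3 and 5).

Additive statistics $\sum_i g_i(X_i)$ are well understood. They are covered by the
Brascamp--Lieb inequality in the Gaussian form of \citet{CDP}; see \citet{CCE} for its entropic
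version. For general statistics, extensions of the inequality of \citet{McD} are known under
uniform mixing conditions \citep{Marton,Samson,KR} and for finitary codings of independent
variables \citep{CGT}. These hypotheses are not conditions on $\Sigma$.

The closest results are recent. \citet{ZV}, extending an argument of \citet{BK}, prove
McDiarmid's inequality for functions of $Z$ with the variance proxy multiplied by the condition
number $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, and apply it to the signs of $Z$.
\citet{Roth} independently obtains a bounded differences inequality for a class that includes
strongly log-concave and log-smooth measures. A bound through the condition number is lost as
$T\to\infty$ when the latent spectral density is not bounded away from zero, as for a
noninvertible moving average or a VAR with singular innovations. \citet{Heredia} derives
weighted Poincar\'e inequalities for Gaussian copulas, and an unweighted one for uniformly
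log-concave marginals, in which case the $G_i$ are Lipschitz.

\textit{Our contributions:} We show that the factor $\|\Sigma\|$ suffices without any Lipschitz
assumption on the $G_i$. Our basic result, Theorem \ref{th:chain}, is a chain rule for relative
entropy that holds for every vector \eqref{eq:model}. Together with its quadratic analogue, it
gives the following.
\begin{enumerate}
\item If the marginals have finite Poincar\'e constants, the Poincar\'e constant of $X$ is at
most that of the Gaussian vector with correlation matrix $\Sigma$ and the same marginal
constants. The same is true for Talagrand's quadratic transport inequality
(Theorem \ref{th:tensor}).
\item For binary marginals, McDiarmid's inequality holds with $\|\Sigma\|$ in place of the
condition number. For count marginals with finite variance it holds with an additional marginal
factor (Theorem \ref{th:bd}). For stationary series with such marginals, if nondegenerate, a
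bounded latent spectral density is necessary as well as sufficient (Corollary \ref{cor:iff}).
\item For coordinatewise Lipschitz statistics, the usual Chernoff bound for independent
variables holds after it is raised to the power $1/\|\Sigma\|$ (Theorem \ref{th:lip}). For
Poisson marginals this is a Bennett inequality. An inequality of Efron--Stein type holds for
counts with a discrete Poincar\'e inequality, provided that no two latent variables are
perfectly correlated (Theorem \ref{th:es}).
\end{enumerate}
Not every inequality survives. Proposition \ref{pr:limits} shows that the convex concentration
inequality of \citet{Tal95} fails for binary marginals with $\|\Sigma\|\le3$. Finally, we bound
sample autocovariances in the sparse norm of \citet{DLP}, for marginals with exponential tails
and latent series with a bounded spectral density.

\textit{Organization:} Section \ref{se:prelim} defines the constants that measure the
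dependence and the marginals. Section \ref{se:main} states the main results and discusses their
sharpness. Section \ref{se:acvf} treats autocovariances, and Section \ref{se:concl} concludes.
The proofs are in Appendices \ref{ap:main}--\ref{ap:lemmas}.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and the spectral norm,
$A\succcurlyeq0$ for positive semidefiniteness, $A^{\odot k}$ for the entrywise power, and
$e_i$ for the $i$th basis vector. A prime is a transpose on vectors and matrices, and a
derivative on functions of one variable. The standard Gaussian measure on $\RR^n$ is
$\gamma_n$. The density of $\gamma_1$ is $\phi$, and $\xi$ is a variable with law $\gamma_1$.
The laws of $X$ and $X_i$ are $\mu$ and $\mu_i$, and $\Law(Y\mid V)$ is a conditional law. The
letters $c$ and $C$ without subscripts denote positive absolute constants.

\section{Preliminaries}\label{se:prelim}

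Each of our bounds combines a constant for $\Sigma$ with constants for the marginals. These are
introduced in Sections \ref{se:dep} and \ref{se:marg}. Section \ref{se:qoi} describes the
statistics and couplings that we use.

\subsection{Latent dependence and the spectral density}\label{se:dep}

For weights $w\in[0,\infty)^n$, set
\begin{equation}\label{eq:kappa}
\kappa=\|\Sigma\|,\qquad
\kappa(w)=\big\|(\sqrt{w_iw_j}\,\Sigma_{ij})_{i,j=1,\dots,n}\big\|\le\kappa\max_i w_i .
\end{equation}
Let $a_1,\dots,a_n$ be the columns of $\Sigma^{1/2}$. They are unit vectors with
$a_i'a_j=\Sigma_{ij}$. Since $\|AA'\|=\|A'A\|$ for every matrix $A$,
\begin{equation}\label{eq:frame}
\kappa(w)=\Big\|\sum_{i=1}^n w_i\,a_ia_i'\Big\| .
\end{equation}

If the series $\{Z_t\}$ has a spectral density $f_Z$, put
$\mathcal M(f_Z)=\esssup_\omega\|f_Z(\omega)\|$. Otherwise put $\mathcal M(f_Z)=\infty$. If
$\Sigma_T$ is the covariance matrix of $(Z_1',\dots,Z_T')'$, the classical formula for the norm
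of a block Toeplitz operator reads
\begin{equation}\label{eq:toeplitz}
\sup_{T\ge1}\|\Sigma_T\|=2\pi\mathcal M(f_Z).
\end{equation}
Thus $\kappa$ is controlled by the stability measure that \citet{BM} use for observed Gaussian
series.

We also record a consequence of Hermite expansions. Let $g_i\in L^2(\gamma_1)$ have
coefficients $\beta_{i,k}$ in the orthonormal Hermite basis, so that
$\beta_{i,1}=\E[\xi g_i(\xi)]$. Then
$\Cov(g_i(Z_i),g_j(Z_j))=\sum_{k\ge1}\beta_{i,k}\beta_{j,k}\Sigma_{ij}^k$. Schur's product
theorem gives $0\preccurlyeq\Sigma^{\odot k}\preccurlyeq\kappa I_n$, because
$\kappa I_n-\Sigma^{\odot k}=(\kappa I_n-\Sigma)\odot\Sigma^{\odot(k-1)}$. Hence
\begin{equation}\label{eq:sandwich}
\sum_{i,j=1}^n\beta_{i,1}\beta_{j,1}\Sigma_{ij}
\le\Var\Big[\sum_{i=1}^n g_i(Z_i)\Big]\le\kappa\sum_{i=1}^n\Var[g_i(Z_i)] .
\end{equation}

\subsection{Statistics, entropy and couplings}\label{se:qoi}

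We consider statistics $f(X)$ that have \emph{bounded differences},
\begin{equation}\label{eq:bd}
|f(x)-f(y)|\le\sum_{i=1}^n c_i\ind_{\{x_i\ne y_i\}},
\end{equation}
or that are \emph{coordinatewise Lipschitz},
\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le\sum_{i=1}^n c_i|x_i-y_i| .
\end{equation}
In both cases $c_i\ge0$, and $x,y$ range over the product of the supports of the marginals.

The relative entropy is $H(\nu\mid\mu)=\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$, and $\infty$
otherwise. It does not increase when the same measurable map is applied to both measures, and
\begin{equation}\label{eq:dv}
H(\nu\mid\mu)=\sup_{g\text{ bounded}}\Big\{\int g\,d\nu-\log\int e^g\,d\mu\Big\}.
\end{equation}

The \emph{quantile coupling} of two laws on $\RR$ with distribution functions $F$ and
$\widetilde F$ is the law of $(F^{-1}(U),\widetilde F^{-1}(U))$, with $U$ uniform on $(0,1)$.
Any two nondecreasing functions of $\xi$ are coupled in this way. The quantile coupling
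minimizes the expectation of every nonnegative convex function of the difference, and its
expected absolute difference is $\int|F-\widetilde F|\,dx$; see Section 2.2 of \citet{Villani}.

\subsection{Marginal constants}\label{se:marg}

For a random vector $Y$ of any dimension, the \emph{Poincar\'e constant} $\CP(Y)$ and the
\emph{transport constant} $\CT(Y)$ are the smallest numbers in $[0,\infty]$ such that
\begin{equation}\label{eq:PT}
\Var[f(Y)]\le\CP(Y)\E\|\nabla f(Y)\|^2,\qquad
\mathcal W_2^2(\nu,\Law(Y))\le2\,\CT(Y)\,H(\nu\mid\Law(Y)).
\end{equation}
Here $f$ ranges over the class $C_b^1$ of bounded functions with bounded continuous gradient,
$\nu$ ranges over probability measures of finite relative entropy, and $\mathcal W_2$ is the
quadratic Wasserstein distance. For Gaussian $Y$, both constants equal $\|\Cov(Y)\|$; for $\CT$
this is due to \citet{Tal96}.

Both constants are infinite for nondegenerate counts, for which we use three substitutes.
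Suppose first that $X_i$ takes values in $\NN_0$, has $m_i\le\infty$ support points, and has
variance $\sigma_i^2<\infty$. Set
\begin{equation}\label{eq:tau}
\tau_i=\min\big\{m_i-1,\ 12\max(\sigma_i,1)\big\}.
\end{equation}
Second, for any integrable $X_i$ and $t\ge0$, set
\begin{equation}\label{eq:Lambda}
\Lambda_i(t)=\sup_{g\ 1\text{-Lipschitz}}\log\E e^{t(g(X_i)-\E g(X_i))} .
\end{equation}
Third, for a count marginal write $p_{i,k}=\Prob[X_i=k]$ and $Q_{i,k}=\Phi^{-1}(F_i(k))$. If
the support consists of consecutive integers, let $\mathcal S_i$ be the set of $k$ with
$p_{i,k}p_{i,k+1}>0$. Then $G_i$ jumps from $k$ to $k+1$ at $Q_{i,k}$ for $k\in\mathcal S_i$,
and $G_i(Q_{i,k})=k$. The \emph{discrete Poincar\'e constant} $\CDis(X_i)$ is the smallest
number such that, for all bounded $g$,
\begin{equation}\label{eq:CD}
\Var[g(X_i)]\le\CDis(X_i)\sum_{k\in\mathcal S_i}p_{i,k}\,(g(k+1)-g(k))^2 .
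\end{equation}

\begin{example}\label{ex:bern}
A Bernoulli marginal with success probability $p\in(0,1)$ has $\tau_i=1$ and $\CDis(X_i)=p$.
For any marginal supported in $[0,B]$, Hoeffding's lemma gives $\Lambda_i(t)\le B^2t^2/8$.
\end{example}

\begin{example}\label{ex:pois}
A Poisson marginal with mean $\lambda$ has $\CDis(X_i)=\lambda$ and
$\Lambda_i(t)=\lambda(e^t-1-t)$. Both facts are classical. In general, if $X_i^*$ is an
independent copy of $X_i$, Jensen's inequality and symmetry give
$\Lambda_i(t)\le\log\E\cosh(t(X_i-X_i^*))$. This is finite near zero for every marginal with
exponential tails, such as the negative binomial.
\end{example}

\section{Concentration inequalities under Gaussian copulas}\label{se:main}

Throughout this section, $X$ is given by \eqref{eq:model}. The proofs are in
Appendix \ref{ap:main}.

For product measures, the transport method of \citet{Marton} and \citet{Tal96} couples the
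coordinates one after another and splits the relative entropy by the chain rule. Our first
result replaces this construction. It uses no ordering of the coordinates and no conditional
distributions of $\mu$.

\begin{theorem}[Chain rule]\label{th:chain}
Let $\nu$ be a probability measure on $\RR^n$ with $H(\nu\mid\mu)<\infty$. There are random
vectors $X\sim\mu$, $Y\sim\nu$ and $V_1,\dots,V_n$ on a common probability space with the
following properties, where $\nu_i=\Law(Y_i\mid V_i)$.
\begin{enumerate}
\item[(i)] For each $i$, the variable $X_i$ is independent of $V_i$, and
$\Law(X_i,Y_i\mid V_i)$ is the quantile coupling of $\mu_i$ and $\nu_i$.
\item[(ii)] For all $w\in[0,\infty)^n$,
\begin{equation}\label{eq:chain}
\sum_{i=1}^n w_i\E H(\nu_i\mid\mu_i)\le\kappa(w)\,H(\nu\mid\mu).
\end{equation}
\end{enumerate}
\end{theorem}

By convexity, $\E H(\nu_i\mid\mu_i)\ge H(\Law(Y_i)\mid\mu_i)$. Thus \eqref{eq:chain} contains
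the subadditivity of entropy that is dual to the Gaussian Brascamp--Lieb inequality. That
inequality concerns only the marginals of $\nu$, which is why it is tied to additive
statistics. Theorem \ref{th:chain} has the same constant and provides a single coupling that
works for all coordinates at once.

\begin{theorem}[Tensorization]\label{th:tensor}
If the marginal constants on the respective right-hand side are finite, then
\begin{align}
\CP(X)&\le\kappa\big(\CP(X_1),\dots,\CP(X_n)\big)\le\|\Sigma\|\max_i\CP(X_i),\label{eq:P}\\
\CT(X)&\le\kappa\big(\CT(X_1),\dots,\CT(X_n)\big)\le\|\Sigma\|\max_i\CT(X_i).\label{eq:T}
\end{align}
\end{theorem}

For every $\Sigma$, the first inequalities in \eqref{eq:P} and \eqref{eq:T} are equalities when
the marginals are Gaussian. For all marginals, they are equalities when $\Sigma=I_n$. As an
example, standard exponential marginals give $\CP(X)\le4\|\Sigma\|$, although $G_i$ grows
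quadratically.

\begin{remark}
Lipschitz functions of independent copies of $X_1$ have dimension-free Gaussian concentration
exactly when $\CT(X_1)<\infty$ \citep{Gozlan}. They have dimension-free concentration of some
nontrivial kind exactly when $\CP(X_1)<\infty$ \citep{GRS}. By Theorem \ref{th:tensor}, both
properties pass from independent samples to all Gaussian copulas with bounded $\|\Sigma\|$.
\end{remark}

We now turn to counts.

\begin{theorem}[Bounded differences]\label{th:bd}
Suppose that each $X_i$ takes values in $\NN_0$ and has finite variance, and let $f$ satisfy
\eqref{eq:bd}. With $\tau_i$ in \eqref{eq:tau}, for all $t\in\RR$ and $x>0$,
\begin{equation}\label{eq:mcd}
\begin{gathered}
\log\E e^{t(f(X)-\E f(X))}\le\frac{\kappa t^2}{8}\sum_{i=1}^n\tau_i^2c_i^2,\\
\Prob[f(X)-\E f(X)\ge x]\le\exp\Big(-\frac{2x^2}{\kappa\sum_{i=1}^n\tau_i^2c_i^2}\Big).
\end{gathered}
\end{equation}
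\end{theorem}

For binary marginals $\tau_i=1$. Then \eqref{eq:mcd} is McDiarmid's inequality, with its
original constant, apart from the factor $\kappa$. The bound of \citet{ZV} has
$\kappa/\lambda_{\min}(\Sigma)$ in this place. Our factor cannot be lowered. For fair binary
marginals, let $Z$ consist of independent blocks of $k$ identical variables. Then $\kappa=k$,
and $\sum_iX_i$ has variance $\kappa n/4$, which equals the variance proxy in \eqref{eq:mcd}.
Moreover, for these marginals and \emph{every} $\Sigma$, a leading unit eigenvector $v$ has
$\Var[v'X]\ge\kappa/(2\pi)$ by \eqref{eq:sandwich}. So the best factor always lies between
$2\kappa/\pi$ and $\kappa$.

\begin{corollary}\label{cor:iff}
Consider the series \eqref{eq:series} with nondegenerate marginals of finite variance. The
following statements are equivalent.
\begin{enumerate}
\item[(a)] The latent series has an essentially bounded spectral density.
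\item[(b)] There is $K<\infty$ such that $\log\E e^{t(f-\E f)}\le Kt^2\sum_ic_i^2$ for all $T$,
all $t\in\RR$ and all statistics $f=f(X_1,\dots,X_T)$ satisfying \eqref{eq:bd} with $n=dT$.
\item[(c)] There is $K<\infty$ such that $\Var[f]\le K\sum_ic_i^2$ for all such $T$ and $f$.
\end{enumerate}
\end{corollary}

\begin{example}
Let $\mathcal G$ be any countable class of $[0,1]$-valued functions of $L$ consecutive
observations of \eqref{eq:series}, for instance the losses of a family of forecasting rules.
Let $f$ be the supremum over $g\in\mathcal G$ of the absolute difference between the average of
$g$ over $N$ successive windows and its expectation. For each component series, the constants
in \eqref{eq:bd} are at most $L/N$ and sum to $L$. If the marginals have finite variance, then
\[
\Prob[f\ge\E f+x]\le\exp\Big(-\frac{Nx^2}{\pi\mathcal M(f_Z)L^2\sum_{i=1}^d\tau_i^2}\Big).
\]
No mixing condition and no summability of the autocovariances is needed.
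\end{example}

The next result allows unbounded statistics.

\begin{theorem}[Lipschitz statistics]\label{th:lip}
Suppose that the marginals are integrable, and let $f$ satisfy \eqref{eq:lip}. With $\Lambda_i$
in \eqref{eq:Lambda}, for all $t\ge0$,
\begin{equation}\label{eq:chernoff}
\log\E e^{t(f(X)-\E f(X))}\le\frac1\kappa\sum_{i=1}^n\Lambda_i(\kappa c_it).
\end{equation}
\end{theorem}

Optimizing over $t$ gives the Chernoff bound of the case $\Sigma=I_n$, raised to the power
$1/\kappa$.

\begin{example}
Let the marginals be Poisson with means $\lambda_i$, and put $b=\max_ic_i>0$ and
$v=\sum_i\lambda_ic_i^2$. By Example \ref{ex:pois} and the monotonicity of $(e^t-1-t)/t^2$, we
obtain the Bennett inequality
\[
\Prob[f(X)-\E f(X)\ge x]\le\exp\Big(-\frac{v}{\kappa b^2}\,\psi\Big(\frac{bx}{v}\Big)\Big),
\qquad\psi(y)=(1+y)\log(1+y)-y .
\]
\end{example}

The count analogue of \eqref{eq:P} replaces worst-case increments by mean square increments,
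evaluated when the latent variable sits at a threshold.

\begin{theorem}[Efron--Stein inequality]\label{th:es}
Suppose that each $X_i$ is supported on consecutive nonnegative integers with
$\CDis(X_i)<\infty$, and that $|\Sigma_{ij}|<1$ for $i\ne j$. Then, for every bounded $f$,
\begin{equation}\label{eq:es}
\Var[f(X)]\le\kappa\sum_{i=1}^n\CDis(X_i)\sum_{k\in\mathcal S_i}p_{i,k}
\E\big[(f(X+e_i)-f(X))^2\,\big|\,Z_i=Q_{i,k}\big].
\end{equation}
\end{theorem}

The conditioning refers to the usual Gaussian conditional law. For $\Sigma=I_n$ and Bernoulli
marginals, \eqref{eq:es} is exactly the Efron--Stein inequality. We close this section with the
limits of tensorization.

\begin{proposition}\label{pr:limits}
Let $n=2k$, let $\xi_0,\dots,\xi_k$ be independent standard normal variables, and set
\[
Z_i=\xi_i,\qquad Z_{k+i}=\frac{\xi_i+k^{-1/2}\xi_0}{\sqrt{1+1/k}},\qquad i=1,\dots,k .
\]
Let all marginals be uniform on $\{0,\dots,m-1\}$ with $m\ge2$. Then $\kappa\le3$, and the
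following holds for each $m$ and all sufficiently large $n$.
\begin{enumerate}
\item[(i)] The statistic $D=\#\{i\le k:X_i\ne X_{k+i}\}$ satisfies \eqref{eq:bd} with $c_i=1$,
and $\Var[D]\ge c\,nm^2$.
\item[(ii)] If $m=2$, the Euclidean distance from $X$ to the subspace
$\{x:x_i=x_{k+i}\text{ for all }i\le k\}$ has variance at least $c\sqrt n$.
\end{enumerate}
\end{proposition}

By (i), the order $\tau_i^2\asymp\sigma_i^2$ in Theorem \ref{th:bd} cannot be improved in
general. Letting $m\to\infty$ also shows that no bounded differences inequality in terms of
$\kappa$ alone holds for arbitrary functions of $Z$. Discreteness is thus essential for
removing the condition number. The statistic in (ii) is a convex $1$-Lipschitz function of a
binary vector. Under independence, its variance would be bounded by an absolute constant
\citep{Tal95}.

\section{Sparse norm bounds for sample autocovariances}\label{se:acvf}

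We return to the series \eqref{eq:series} and to the concentration bound required by
\citet{DLP}.

\subsection{Estimator and theoretical properties}

Fix $L\ge1$ with $N=T-L\ge2$, and write $\bm X_t=(X_t',\dots,X_{t-L+1}')'$. With
$\overline{\bm X}$ the average of $\bm X_L,\dots,\bm X_{T-1}$, set
\[
\bm\Gamma_X=\Cov(\bm X_t),\qquad
\widehat{\bm\Gamma}_X=\frac1N\sum_{t=L}^{T-1}
(\bm X_t-\overline{\bm X})(\bm X_t-\overline{\bm X})' .
\]
For an integer $1\le s\le dL/2$, let $\|A\|_s$ be the supremum of $|v'Av|$ over unit vectors
$v$ with at most $2s$ nonzero entries. Let $\kappa_s$ be the largest value of
\eqref{eq:toeplitz} over all subseries of $\{Z_t\}$ with at most $2s$ components. In
particular, $\kappa_s\le2\pi\mathcal M(f_Z)$.

\begin{proposition}\label{pr:acvf}
Suppose that $\kappa_s<\infty$. For $x>0$, put $r=(s\log(edL/s)+x)/N$.
\begin{enumerate}
\item[(i)] If $0\le X_{i,t}\le B$ for all $i$, then with probability at least $1-e^{-x}$,
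\begin{equation}\label{eq:acvf}
\|\widehat{\bm\Gamma}_X-\bm\Gamma_X\|_s\le C\,\kappa_sLB^2\big(\sqrt{r\log N}+r\big).
\end{equation}
\item[(ii)] If instead $\E e^{X_{i,t}/K}\le2$ for all $i$ and some $K>0$, then \eqref{eq:acvf}
holds with $B=4K\log(2dT)$, with probability at least $1-e^{-x}-(2dT)^{-3}$.
\end{enumerate}
\end{proposition}

\subsection{Discussion}

\textit{Comparison to \citet{DLP}:} For bounded marginals and a latent VAR, these authors
verify their concentration assumption with the factor $c_0(s)=s$. This gives a bound of order
$s\sqrt{s\log(dL)/N}$, with constants depending on the spectral gap of the latent chain. For
fixed $L$, $B$ and $\mathcal M(f_Z)$, Proposition \ref{pr:acvf} replaces the leading factor $s$
by $\sqrt{\log N}$. It also covers Poisson and negative binomial marginals. Their
Proposition 3.1 converts such a bound, together with one for the marginal parameters, into a
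bound for the latent autocovariances, under the assumptions made there. We do not claim that
the logarithmic factors in Proposition \ref{pr:acvf} are necessary.

\textit{Discussion of assumptions:} No Markov structure is used. Consider a latent dynamic
factor model $Z_t=\Theta\zeta_t+\varepsilon_t$ with independent stationary Gaussian series
$\{\zeta_t\}$ and $\{\varepsilon_t\}$, and with rows of $\Theta$ of norm at most one. Then
$\kappa_s\le2\pi(2s\,\mathcal M(f_\zeta)+\mathcal M(f_\varepsilon))$, a bound in which $d$ does
not appear. The case $s=1$ controls the largest entry of $\widehat{\bm\Gamma}_X-\bm\Gamma_X$,
even for pervasive factors.

\section{Conclusions}\label{se:concl}

For the inequalities of Section \ref{se:main}, the latent Gaussian model behaves as its
construction suggests. The marginals contribute one-dimensional constants, and the dependence
contributes the largest eigenvalue of the latent correlation matrix. For stationary series, the
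supremum of that eigenvalue over the sample size is $2\pi\mathcal M(f_Z)$.

Two questions are not settled here. We do not know whether the logarithmic Sobolev inequality
tensorizes as in Theorem \ref{th:tensor}. Also, the example in Proposition \ref{pr:limits} has
correlations tending to one. It remains open whether convex concentration holds for bounded
marginals when $\kappa$ is bounded and all correlations stay away from $\pm1$, as assumed by
\citet{DLP}.

\appendix

\section{Proofs of the main results}\label{ap:main}

\subsection{Roadmap}

Let $W\sim\gamma_n$, and take the vectors $a_i$ from Section \ref{se:dep}. We realize the model
as
\begin{equation}\label{eq:real}
Z_i=a_i'W,\qquad X=\Xi(W),\qquad\Xi(x)=(G_1(a_1'x),\dots,G_n(a_n'x))',\qquad V_i=W-Z_ia_i .
\end{equation}
The vector $V_i$ is independent of $Z_i$. Conditioning on it confines $W$ to a line in the
direction $a_i$.

To prove Theorem \ref{th:chain}, we lift $\nu$ to the space of $W$ and transport $\gamma_n$ to
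the lift by the gradient of a convex function. Such a map is monotone along every line. It
therefore induces a quantile coupling in all the directions $a_i$ simultaneously, and this
property is preserved by the monotone maps $G_i$. We then bound the average entropy on lines in
a direction $a$ by $a'\mathcal Ha$, for one positive semidefinite matrix $\mathcal H$ with
trace $H(\nu\mid\mu)$. Summing over the directions costs $\kappa(w)$, by \eqref{eq:frame}.

Several ingredients come from earlier work. The expression of Gaussian relative entropy through
the optimal map is standard \citep{McCann,CE}. Matrix-valued entropies along transport flows
appear in \citet{Shenfeld} and \citet{ARS}. Transport proofs of Brascamp--Lieb inequalities
were given by \citet{Barthe} and \citet{Courtade}. The passage from couplings to exponential
moments follows \citet{BG}. For the variance inequalities we use H\"ormander's duality method,
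as in \citet{BCE}, together with Lemma \ref{le:field}, the quadratic analogue of
\eqref{eq:chain}.

We use the following theorem of \citet{Brenier} and \citet{McCann}; see also Theorems 2.12 and
4.8 of \citet{Villani}. \emph{Let $q_0,q_1$ be probability densities on $\RR^n$ with finite
second moments. There is a convex function $\varphi$ such that $\nabla\varphi$ maps $q_0\,dx$
to $q_1\,dx$, and}
\begin{equation}\label{eq:MA}
q_0(x)=q_1(\nabla\varphi(x))\det\nabla^2\varphi(x)\qquad\text{for }q_0\text{-almost every }x .
\end{equation}
Here $\nabla^2\varphi$ is the Hessian in the sense of Alexandrov, that is, the matrix in the
second-order expansion that a finite convex function has at almost every point. No further
regularity is needed.

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{th:chain}]
\textit{Step 1: The coupling.} Put $\rho=(d\nu/d\mu)\circ\Xi$. Then $\Xi$ maps $\rho\gamma_n$
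to $\nu$, and $H(\rho\gamma_n\mid\gamma_n)=H(\nu\mid\mu)<\infty$. Applying \eqref{eq:dv} to
truncations of $\|x\|^2/4$ shows that $\rho\gamma_n$ has finite second moments. Let $\varphi$
be the convex function whose gradient maps $\gamma_n$ to $\rho\gamma_n$. Its domain is convex
and has full measure, so $\varphi$ is finite on $\RR^n$. Set
\[
S=\nabla\varphi(W),\qquad M=\nabla^2\varphi(W),\qquad Y=\Xi(S),
\]
and take $X$ and $V_i$ from \eqref{eq:real}. Then $Y\sim\nu$.

Let $a$ be any unit vector, and write $W=V+\xi a$ with $\xi=a'W$ independent of $V$. Let
$\ell_V(z)$ be the right derivative of the convex function $z\mapsto\varphi(V+za)$. It is
nondecreasing in $z$ and jointly measurable. By Fubini's theorem, $\ell_V$ is almost surely
differentiable at $\xi$. Comparing the resulting expansion of $\varphi$ along the line with its
Alexandrov expansion at $W$ gives, almost surely,
\begin{equation}\label{eq:line}
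\ell_V(\xi)=a'S,\qquad\ell_V'(\xi)=a'Ma .
\end{equation}
For $a=a_i$ we get $X_i=G_i(Z_i)$ and $Y_i=G_i(\ell_{V_i}(Z_i))$. Given $V_i$, both are
nondecreasing functions of the standard normal variable $Z_i$. This proves (i).

\textit{Step 2: The matrix $\mathcal H$.} By \eqref{eq:MA}, the matrix $M$ is almost surely
positive definite, and
\begin{equation}\label{eq:logMA}
\log\rho(S)=\tfrac12\big(\|S\|^2-\|W\|^2\big)-\log\det M .
\end{equation}
The left-hand side is integrable with mean $H(\nu\mid\mu)$. Hence $\log\det M$ is integrable.

A nondecreasing function $\ell\in L^2(\gamma_1)$ satisfies
$\E\ell'(\xi)\le\int\phi\,d\ell=\E[\xi\ell(\xi)]$. Using this in \eqref{eq:line} for
$a=e_1,\dots,e_n$ gives $\E\tr M\le\E[W'S]<\infty$. The eigenvalues $\lambda_j$ of $M$ satisfy
\[
\sum_{j=1}^n|\log\lambda_j|=2\sum_{j=1}^n(\log\lambda_j)_+-\log\det M\le2\tr M-\log\det M .
\]
So the matrix logarithm $\log M$ is integrable, and we may define
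\[
\mathcal H=\tfrac12\big(\E[SS']-I_n\big)-\E[\log M].
\]
Taking expectations in \eqref{eq:logMA} yields
\begin{equation}\label{eq:trace}
\tr\mathcal H=H(\nu\mid\mu).
\end{equation}

\textit{Step 3: Entropy on lines.} For a unit vector $a$, the spectral theorem and the
concavity of the logarithm give
\[
a'(\log M)a\le\log(a'Ma)\le\tr M .
\]
In particular, $\log(a'Ma)$ is integrable. By \eqref{eq:line}, Lemma \ref{le:mono} applies to
$\ell_V$ for almost every $V$. Therefore
\begin{equation}\label{eq:dir}
\E H\big(\Law(a'S\mid V)\,\big|\,\gamma_1\big)
\le\tfrac12\big(\E(a'S)^2-1\big)-\E\log(a'Ma)\le a'\mathcal Ha .
\end{equation}
Relative entropy is nonnegative and $a$ is arbitrary, so $\mathcal H\succcurlyeq0$.

\textit{Step 4: Summation.} The map $G_i$ sends $\Law(a_i'S\mid V_i)$ to $\nu_i$ and $\gamma_1$
to $\mu_i$. Hence \eqref{eq:dir} gives $\E H(\nu_i\mid\mu_i)\le a_i'\mathcal Ha_i$. Using
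$\mathcal H\succcurlyeq0$, \eqref{eq:frame} and \eqref{eq:trace}, we conclude that
\[
\sum_{i=1}^nw_i\E H(\nu_i\mid\mu_i)\le\tr\Big(\mathcal H\sum_{i=1}^nw_ia_ia_i'\Big)
\le\kappa(w)\tr\mathcal H=\kappa(w)H(\nu\mid\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tensor}]
The second inequalities in \eqref{eq:P} and \eqref{eq:T} follow from \eqref{eq:kappa}.

\textit{Proof of \eqref{eq:T}:} Put $w_i=\CT(X_i)$, let $H(\nu\mid\mu)<\infty$, and use the
coupling of Theorem \ref{th:chain}. The quantile coupling is optimal on the line, so
\[
\E[(X_i-Y_i)^2\mid V_i]=\mathcal W_2^2(\nu_i,\mu_i)\le2w_iH(\nu_i\mid\mu_i).
\]
Taking expectations and summing gives
$\mathcal W_2^2(\nu,\mu)\le\E\|X-Y\|^2\le2\kappa(w)H(\nu\mid\mu)$.

\textit{Proof of \eqref{eq:P}:} Put $w_i=\CP(X_i)$ and let $f\in C_b^1$. Let $h$ be a
polynomial with $\E h(W)=0$, and take $u$, $u_i$ and $h_i$ from Lemma \ref{le:field}. Inside
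expectations these functions are evaluated at $W$. Apply Lemma \ref{le:dual}(i), conditionally
on $V_i$, to the polynomial $q(z)=u_i(V_i+za_i)$. Since $zq(z)-q'(z)=h_i(V_i+za_i)$, we get
\begin{equation}\label{eq:dualcont}
\E[G_i'(Z_i)^2u_i^2]\le w_i\E h_i^2 .
\end{equation}

By the same lemma, each $G_i$ is locally absolutely continuous. So the bounded function
$f\circ\Xi$ has the locally integrable weak gradient
$\sum_i\partial_if(\Xi(x))G_i'(a_i'x)a_i$. Integrate by parts against $\chi(x/R)u(x)$ times
the Gaussian density, where $\chi$ is a smooth compactly supported function equal to one near
the origin. Let $R\to\infty$, using \eqref{eq:dualcont} for dominated convergence. This gives
\[
\E[f(X)h]=\sum_{i=1}^n\E[\partial_if(X)\,G_i'(Z_i)\,u_i].
\]
By the Cauchy--Schwarz inequality, \eqref{eq:dualcont} and Lemma \ref{le:field},
\[
(\E[f(X)h])^2\le\E\|\nabla f(X)\|^2\sum_{i=1}^nw_i\E h_i^2
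\le\kappa(w)\,\E\|\nabla f(X)\|^2\,\E h^2 .
\]
Centered polynomials are dense among the centered functions in $L^2(\gamma_n)$. Taking the
supremum over $h$ with $\E h^2=1$ gives $\Var[f(X)]\le\kappa(w)\E\|\nabla f(X)\|^2$.
\end{proof}

The next two proofs use the following identity. If $f$ is bounded and $d\nu/d\mu$ is
proportional to $e^{tf}$, then $H(\nu\mid\mu)<\infty$, and for any $Y\sim\nu$,
\begin{equation}\label{eq:tilt}
\log\E e^{t(f(X)-\E f(X))}=t\,\E[f(Y)-f(X)]-H(\nu\mid\mu).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:bd}]
A function satisfying \eqref{eq:bd} is bounded. Take $\nu$ as in \eqref{eq:tilt}, with the
coupling of Theorem \ref{th:chain}. Lemma \ref{le:ham}, applied conditionally on $V_i$, and
Jensen's inequality give
\[
\Prob[X_i\ne Y_i]\le\tau_i\sqrt{\E H(\nu_i\mid\mu_i)/2}.
\]
Put $v=\sum_i\tau_i^2c_i^2$. By the Cauchy--Schwarz inequality and \eqref{eq:chain} with
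$w_i=1$,
\[
\E|f(Y)-f(X)|\le\sum_{i=1}^nc_i\Prob[X_i\ne Y_i]\le\sqrt{\kappa vH(\nu\mid\mu)/2}.
\]
So the right-hand side of \eqref{eq:tilt} is at most
$\sup_{y\ge0}\{|t|\sqrt{\kappa vy/2}-y\}=\kappa vt^2/8$. The tail bound follows from Markov's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lip}]
Let $\eta$ be a law on $\RR$ with distribution function $\widetilde F$. The integral
$\int|F_i-\widetilde F|\,dx$ is the supremum of $\int g\,d\eta-\int g\,d\mu_i$ over bounded
$1$-Lipschitz functions $g$. Hence \eqref{eq:dv} and \eqref{eq:Lambda} give, for $\lambda\ge0$,
\[
\lambda\int|F_i-\widetilde F|\,dx\le\Lambda_i(\lambda)+H(\eta\mid\mu_i).
\]
Suppose that $f$ is bounded, and take $\nu$ as in \eqref{eq:tilt}, with the coupling of
Theorem \ref{th:chain}. Use the last display with $\eta=\nu_i$ and $\lambda=\kappa c_it$. Then
\begin{align*}
t\,\E[f(Y)-f(X)]\le\sum_{i=1}^ntc_i\E|X_i-Y_i|
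&\le\frac1\kappa\sum_{i=1}^n\big(\Lambda_i(\kappa c_it)+\E H(\nu_i\mid\mu_i)\big)\\
&\le\frac1\kappa\sum_{i=1}^n\Lambda_i(\kappa c_it)+H(\nu\mid\mu).
\end{align*}
With \eqref{eq:tilt}, this proves \eqref{eq:chernoff}. A general $f$ satisfying \eqref{eq:lip}
is integrable, and its truncations to $[-R,R]$ satisfy \eqref{eq:lip} with the same constants.
Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Theorem \ref{th:bd} and \eqref{eq:toeplitz} show that (a) implies (b). Letting $t\to0$ shows
that (b) implies (c). Assume (c). Choose $k_i$ with $0<F_i(k_i)<1$ and put
$\beta_i=\phi(Q_{i,k_i})>0$. For $v\in\RR^{dT}$, consider
\[
f=\sum_{i,t}\frac{v_{i,t}}{\beta_i}\ind_{\{X_{i,t}>k_i\}}
=\sum_{i,t}\frac{v_{i,t}}{\beta_i}\ind_{\{Z_{i,t}>Q_{i,k_i}\}} .
\]
The summands have first Hermite coefficients $v_{i,t}$, and $f$ satisfies \eqref{eq:bd} with
constants $|v_{i,t}|/\beta_i$. By \eqref{eq:sandwich},
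$v'\Sigma_Tv\le\Var[f]\le K\|v\|^2/\min_i\beta_i^2$. Now (a) follows from \eqref{eq:toeplitz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:es}]
Write $\E_{i,k}$ for the expectation given $Z_i=Q_{i,k}$, that is, with $W$ replaced by
$V_i+Q_{i,k}a_i$. Put $D_if=f(X+e_i)-f(X)$. Let $h$, $u$, $u_i$ and $h_i$ be as in
Lemma \ref{le:field}. Lemma \ref{le:dual}(ii), applied conditionally on $V_i$ as for
\eqref{eq:dualcont}, gives
\begin{equation}\label{eq:dualdisc}
\sum_{k\in\mathcal S_i}\frac{\phi(Q_{i,k})^2}{p_{i,k}}\E_{i,k}[u_i^2]\le\CDis(X_i)\E h_i^2 .
\end{equation}

The hyperplanes $\{x:a_i'x=Q_{i,k}\}$, $k\in\mathcal S_i$, form a locally finite family. They
are distinct because $|\Sigma_{ij}|<1$ for $i\ne j$. The function $f\circ\Xi$ is constant on
each cell of their complement. At almost every point of the hyperplane indexed by $(i,k)$, it
jumps by $D_if$ in the direction $a_i$. The divergence theorem on each cell, with the cutoff
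used in the proof of \eqref{eq:P}, gives
\[
\E[f(X)h]=\sum_{i=1}^n\sum_{k\in\mathcal S_i}\phi(Q_{i,k})\E_{i,k}[u_i\,D_if].
\]
The cutoff can be removed because $f$ is bounded and
$\sum_k\phi(Q_{i,k})\E_{i,k}|u_i|<\infty$, by \eqref{eq:dualdisc} and the Cauchy--Schwarz
inequality. The same two inequalities give
\[
(\E[f(X)h])^2\le
\Big(\sum_{i=1}^n\CDis(X_i)\sum_{k\in\mathcal S_i}p_{i,k}\E_{i,k}[(D_if)^2]\Big)
\sum_{i=1}^n\E h_i^2 .
\]
The last sum is at most $\kappa\E h^2$ by Lemma \ref{le:field}. Taking the supremum over $h$
with $\E h^2=1$ proves \eqref{eq:es}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:limits}]
For $v\in\RR^n$,
\[
\Var[v'Z]\le\sum_{i=1}^k(|v_i|+|v_{k+i}|)^2+\frac1k\Big(\sum_{i=1}^kv_{k+i}\Big)^2\le3\|v\|^2 ,
\]
so $\kappa\le3$. Changing one coordinate changes $D$ by at most one.

Put $z_j=\Phi^{-1}(j/m)$ for $j=1,\dots,m-1$, and $\beta=\sum_j\phi(z_j)$. The ratio $\beta/m$
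is a positive Riemann sum with a positive limit, so $\beta\ge cm$. We have $X_i\ne X_{k+i}$
exactly when, for some $j$, the variable $\xi_i$ lies between $z_j$ and
$z_j\sqrt{1+1/k}-k^{-1/2}\xi_0$. Given $\xi_0$, these intervals are disjoint for large $k$, and
$D$ is binomial with $k$ trials and success probability $k^{-1/2}(\beta|\xi_0|+o(1))$. Hence
\[
k^{-1/2}D\to\beta|\xi_0|\qquad\text{in probability, as }k\to\infty .
\]
The variance is lower semicontinuous under convergence in law. Thus
$\liminf_kk^{-1}\Var[D]\ge\beta^2\Var[|\xi_0|]$, which proves (i). For $m=2$, the distance in
(ii) equals $\sqrt{D/2}$. After division by $k^{1/4}$, it converges to the nondegenerate limit
$\sqrt{\beta|\xi_0|/2}$. This proves (ii).
\end{proof}

\section{Case of sample autocovariances}\label{ap:acvf}

\begin{proof}[Proof of Proposition \ref{pr:acvf}]
\textit{Proof of (i):} The argument does not require integer values. Fix a unit vector
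$v=(v_0',\dots,v_{L-1}')'$, $v_l\in\RR^d$, with at most $2s$ nonzero entries. Put
\[
\omega^2=\kappa_sLB^2/4,\qquad U_t=\omega^{-1}v'(\bm X_t-\E\bm X_t),\qquad
U=(U_L,\dots,U_{T-1})' .
\]
Let $\widetilde X$ stack the observations of the at most $2s$ component series involved. It has
the form \eqref{eq:model} with $\kappa\le\kappa_s$, and
$\omega U=A(\widetilde X-\E\widetilde X)$ for a matrix $A$. The matrix $|A|$ of absolute values
is a sum of $L$ matrices, one for each lag. The rows of the $l$th matrix have disjoint supports
and norm $\|v_l\|$. Hence $\||A|\|\le\sum_l\|v_l\|\le\sqrt L$.

Let $g$ satisfy \eqref{eq:lip} on $\RR^N$ with the vector of constants $b$. As a function of
$\widetilde X$, the statistic $g(U)$ satisfies \eqref{eq:lip} with the vector of constants
$\omega^{-1}|A|'b$. Theorem \ref{th:lip} and Example \ref{ex:bern} give
\begin{equation}\label{eq:subg}
\log\E e^{g(U)-\E g(U)}\le\frac{\kappa_sB^2L\|b\|^2}{8\omega^2}=\frac{\|b\|^2}{2}.
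\end{equation}

Put $\theta^2=4\log N$ and split
\[
\sum_tU_t^2=R_1+R_2,\qquad R_1=\sum_t\min(U_t^2,\theta^2),\qquad R_2=\sum_t(U_t^2-\theta^2)_+ .
\]
Let $y\ge1$. By \eqref{eq:subg}, each of the bounds
\[
|R_1-\E R_1|\le2\theta\sqrt{2Ny},\qquad\Big(\frac1N\sum_tU_t\Big)^2\le\frac{2y}{N}
\]
fails with probability at most $2e^{-y}$. To treat $R_2$, let $J$ be a set of time points and
let $\zeta$ be an independent standard Gaussian vector indexed by $J$. By \eqref{eq:subg} for
linear $g$,
\[
\E e^{\|U_J\|^2/4}=\E e^{\zeta'U_J/\sqrt2}\le\E e^{\|\zeta\|^2/4}=2^{|J|/2}.
\]
Since $R_2=\max_J(\|U_J\|^2-\theta^2|J|)$, we obtain
\[
\E e^{R_2/4}\le\sum_J\big(\sqrt2\,e^{-\theta^2/4}\big)^{|J|}=(1+\sqrt2/N)^N\le e^{\sqrt2}.
\]
So $\E R_2\le4\sqrt2$, and $R_2\le4(\sqrt2+y)$ with probability at least $1-e^{-y}$. Combining
the three bounds, with probability at least $1-5e^{-y}$,
\begin{equation}\label{eq:fixedv}
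|v'(\widehat{\bm\Gamma}_X-\bm\Gamma_X)v|
\le C\omega^2\Big(\sqrt{\frac{y\log N}{N}}+\frac yN\Big).
\end{equation}

For each support of size $2s$, choose a $1/4$-net of the unit sphere with at most $9^{2s}$
points. The norm $\|\cdot\|_s$ of a symmetric matrix is at most twice the largest absolute
value of its quadratic form on these nets. They contain at most $\binom{dL}{2s}9^{2s}$ points
in total. A union bound in \eqref{eq:fixedv}, with $y$ a large absolute multiple of $Nr$,
proves \eqref{eq:acvf}.

\textit{Proof of (ii):} The series $X^B_{i,t}=\min(X_{i,t},B)$ is a quantile transformation of
the same latent series, so (i) applies to it. It coincides with the observed sample except with
probability at most $2dTe^{-B/K}=(2dT)^{-3}$.

It remains to compare the population matrices. Integrating the bound
$\Prob[X_{i,t}>z]\le2e^{-z/K}$ gives $\E X_{i,t}^2\le4K^2$ and
$\E(X_{i,t}-B)_+^2\le4K^2e^{-B/K}$. For $v$ as above, \eqref{eq:sandwich} shows that
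$v'\bm X_t$ and $v'\bm X_t^B$ have standard deviations at most $2K\sqrt{\kappa_s}$. Their
difference has standard deviation at most $2K\sqrt{\kappa_s}\,e^{-B/(2K)}$. Hence
\[
\|\bm\Gamma_X-\bm\Gamma_{X^B}\|_s\le8\kappa_sK^2(2dT)^{-2}\le C\kappa_sB^2r .\qedhere
\]
\end{proof}

\section{Technical lemmas and their proofs}\label{ap:lemmas}

\subsection{Monotone maps and quantile couplings}

\begin{lemma}\label{le:mono}
Let $\ell:\RR\to\RR$ be nondecreasing, with $\E\ell(\xi)^2<\infty$ and
$\E|\log\ell'(\xi)|<\infty$. Then
\[
H\big(\Law(\ell(\xi))\,\big|\,\gamma_1\big)
\le\tfrac12\big(\E\ell(\xi)^2-1\big)-\E\log\ell'(\xi).
\]
\end{lemma}

\begin{proof}
The image of the measure $\ell'(z)\,dz$ under $\ell$ gives each open interval at most its
length. It is therefore dominated by Lebesgue measure. For bounded measurable $g$, this and
Jensen's inequality give
\begin{align*}
\log\int e^g\,d\gamma_1&\ge\log\int e^{g(\ell(z))}\phi(\ell(z))\ell'(z)\,dz\\
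&=\log\E\exp\Big(g(\ell(\xi))-\tfrac12(\ell(\xi)^2-\xi^2)+\log\ell'(\xi)\Big)\\
&\ge\E g(\ell(\xi))-\tfrac12\big(\E\ell(\xi)^2-1\big)+\E\log\ell'(\xi).
\end{align*}
The claim follows from \eqref{eq:dv}.
\end{proof}

\begin{lemma}\label{le:ham}
Let $X_i$ take values in $\NN_0$ and have finite variance. Let $\eta$ be a law with
$H(\eta\mid\mu_i)<\infty$, and let $(X_i,Y_i)$ follow the quantile coupling of $\mu_i$ and
$\eta$. Then
\[
\Prob[X_i\ne Y_i]\le\tau_i\sqrt{H(\eta\mid\mu_i)/2}.
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Write $H$ for the relative entropy, $\widetilde F$ for the distribution
function of $\eta$, and $(X,Y)=(F^{-1}(U),\widetilde F^{-1}(U))$.

If $X\ne Y$, then $U$ lies between $F(k)$ and $\widetilde F(k)$ for $k=\min(X,Y)$. This $k$ is
a support point of $F$ other than the largest. Pinsker's inequality gives
$|F(k)-\widetilde F(k)|\le\sqrt{H/2}$, so $\Prob[X\ne Y]\le(m-1)\sqrt{H/2}$ when $m<\infty$.

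For the second bound, let $g$ be the square root of the density of $\eta$ with respect to the
law of $X$, and put $\delta^2=\E(g(X)-1)^2$. The inequality $\log g\ge1-1/g$ gives
$H\ge2(1-\E g(X))=\delta^2$. Since $g^2=2g-1+(g-1)^2$,
\[
|\widetilde F(k)-F(k)|=|\Cov(g(X)^2,\ind_{\{X\le k\}})|\le\alpha_k+\delta^2,\qquad
\alpha_k=2|\Cov(g(X),\ind_{\{X\le k\}})| .
\]
Each partial sum of the $\alpha_k$ equals $2\Cov(g(X),\ell(X))$, where
$\ell(x)=\sum_k\pm\ind_{\{x\le k\}}$ is $1$-Lipschitz on $\NN_0$. As
$\Var[\ell(X)]\le\sigma^2$ and $\Var[g(X)]\le\delta^2$, we get
$\sum_k\alpha_k\le2\sigma\delta$. Next,
\begin{align*}
\Prob[X=k,\ Y>k]&\le\min\{p_k,(F(k)-\widetilde F(k))_+\},\\
\Prob[X=k+1,\ Y\le k]&\le\min\{p_{k+1},(\widetilde F(k)-F(k))_+\}.
\end{align*}
These events cover $\{X\ne Y\}$, and for each $k$ at most one of the two bounds is nonzero.
Using $\min\{p,\alpha_k+\delta^2\}\le\alpha_k+\delta\sqrt p$, we obtain
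\[
\Prob[X\ne Y]\le2\sigma\delta+2\delta\sum_k\sqrt{p_k}.
\]
Put $b=\max(\sigma,1)$. The sum of a nonnegative unimodal function over the integers is at most
its maximum plus its integral. So the Cauchy--Schwarz inequality gives
\[
\Big(\sum_k\sqrt{p_k}\Big)^2\le(b^2+\sigma^2)\sum_k\frac1{b^2+(k-\E X)^2}
\le2b^2\Big(\frac1{b^2}+\frac\pi b\Big)\le9b^2 .
\]
Hence $\Prob[X\ne Y]\le8b\delta\le12b\sqrt{H/2}$.
\end{proof}

\subsection{Duality for variances}

\begin{lemma}\label{le:field}
Let $h$ be a polynomial on $\RR^n$ with $\E h(W)=0$. There is a polynomial vector field $u$
with $h(x)=x'u(x)-\operatorname{div}u(x)$ such that the functions
\[
u_i(x)=a_i'u(x),\qquad h_i(x)=(a_i'x)\,u_i(x)-a_i'\nabla u_i(x)
\]
satisfy $\sum_iw_i\E h_i(W)^2\le\kappa(w)\E h(W)^2$ for all $w\in[0,\infty)^n$.
\end{lemma}

\begin{proof}
The operator $P\mapsto x'\nabla P-\Delta P$ multiplies each Hermite polynomial by its degree.
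So there is a polynomial $P$ with $x'\nabla P-\Delta P=h$. Take $u=\nabla P$. Two Gaussian
integrations by parts give
\[
\E h^2=\E[u'\nabla h]=\E\|u\|^2+\E\tr\big((\nabla^2P)^2\big)=\tr\mathcal J,\qquad
\mathcal J=\E\big[uu'+(\nabla^2P)^2\big]\succcurlyeq0 .
\]
In dimension one, the same computation reads
$\E(\xi q(\xi)-q'(\xi))^2=\E[q(\xi)^2+q'(\xi)^2]$. Apply it, conditionally on $V_i$, to
$q(z)=u_i(V_i+za_i)$. Since $a_i$ is a unit vector,
\[
\E h_i^2=\E\big[(a_i'u)^2+(a_i'\nabla^2P\,a_i)^2\big]
\le\E\big[(a_i'u)^2+\|\nabla^2P\,a_i\|^2\big]=a_i'\mathcal Ja_i .
\]
By \eqref{eq:frame}, $\sum_iw_ia_i'\mathcal Ja_i\le\kappa(w)\tr\mathcal J$.
\end{proof}

\begin{lemma}\label{le:dual}
Let $q$ be a polynomial on $\RR$, and put $q^*(z)=zq(z)-q'(z)$.
\begin{enumerate}
\item[(i)] If $\CP(X_i)<\infty$, then $G_i$ is locally absolutely continuous, and
\[
\E[G_i'(\xi)^2q(\xi)^2]\le\CP(X_i)\E q^*(\xi)^2 .
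\]
\item[(ii)] If $X_i$ is supported on consecutive nonnegative integers and $\CDis(X_i)<\infty$,
then
\[
\sum_{k\in\mathcal S_i}\frac{\phi(Q_{i,k})^2q(Q_{i,k})^2}{p_{i,k}}\le\CDis(X_i)\E q^*(\xi)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $X_i$ is nondegenerate. Note that $\E q^*(\xi)=0$.

\textit{Proof of (i):} Let $I$ be the interior of the convex hull of the support of $\mu_i$. We
first show that $\mu_i$-null subsets of $I$ are Lebesgue null. Otherwise there is a compact set
$E\subset I$ with $\mu_i(E)=0$ and Lebesgue measure $|E|>0$. Apply the Poincar\'e inequality to
the primitives of continuous compactly supported functions that decrease to $\ind_E$. In the
limit, $|E\cap(-\infty,X_i]|$ has variance zero. But this variable takes each of the values $0$
and $|E|$ with positive probability, a contradiction.

In particular, the support of $\mu_i$ has no gaps, so $G_i$ is continuous. The function $G_i$
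is one-to-one outside its intervals of constancy, which it maps to the countably many atoms of
$\mu_i$. Hence, apart from these atoms, the image under $G_i$ of a Lebesgue null set is
$\mu_i$-null, and therefore Lebesgue null. By the Banach--Zarecki theorem, the continuous
monotone function $G_i$ is locally absolutely continuous.

Suppose for the moment that $q$ is a $C^1$ function with compact support. For $g\in C_b^1$,
integration by parts and the Poincar\'e inequality give
\begin{equation}\label{eq:dual1}
\big|\E[g'(G_i(\xi))G_i'(\xi)q(\xi)]\big|=\big|\E[g(G_i(\xi))q^*(\xi)]\big|
\le\big(\CP(X_i)\,\E g'(X_i)^2\,\E q^*(\xi)^2\big)^{1/2}.
\end{equation}
The integrable variable $G_i'(\xi)q(\xi)$ vanishes inside the intervals of constancy of $G_i$.
It is therefore almost surely equal to $\psi(G_i(\xi))$ for some $\psi\in L^1(\mu_i)$. In
\eqref{eq:dual1}, $g'$ can be any continuous function with compact support. By duality,
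$\int\psi^2\,d\mu_i\le\CP(X_i)\E q^*(\xi)^2$, which is the claim. Polynomials are covered by a
smooth cutoff and Fatou's lemma.

\textit{Proof of (ii):} Let $(b_k)_{k\in\mathcal S_i}$ have finitely many nonzero terms, and
put $g(x)=\sum_kb_k\ind_{\{x>k\}}$. Since $\int_y^\infty q^*\phi\,dz=q(y)\phi(y)$, inequality
\eqref{eq:CD} gives
\[
\Big|\sum_kb_k\phi(Q_{i,k})q(Q_{i,k})\Big|=\big|\E[g(G_i(\xi))q^*(\xi)]\big|
\le\Big(\CDis(X_i)\sum_kp_{i,k}b_k^2\;\E q^*(\xi)^2\Big)^{1/2}.
\]
Take $b_k=\phi(Q_{i,k})q(Q_{i,k})/p_{i,k}$ on a finite subset of $\mathcal S_i$, and let this
subset increase to $\mathcal S_i$.
\end{proof}

\end{document}
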